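# Robust Learnability under Clean-Label Attack Can Be Independent of ZFC, Even for Halfspaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** A clean-label attacker sees the training set and the test point, and then adds any number of correctly labeled examples. Blum, Hanneke, Qian and Shao asked which classes can be learned properly against this attacker. They also showed that halfspaces cannot be learned at a distribution-free rate. We prove that both topics lead to questions that the axioms of set theory (ZFC) do not settle.

First, proper robust learnability over $\mathbb R^n$, $n\ge2$, is determined by the finite restrictions of a class if and only if $2^{\aleph_0}<\aleph_\omega$. Here distributions are countably supported. We give a semialgebraic class of VC dimension two whose optimal proper attackable rate with $m$ samples is $\Theta(\min\{1,k/m\})$ when $2^{\aleph_0}=\aleph_k$.

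Second, for $n\ge3$, it is independent of ZFC whether the open and closed halfspaces in $\mathbb R^n$ can be learned with an attackable rate tending to zero under every Borel distribution. Both results allow randomized learners, and the second allows improper ones.

## 1 Introduction

Correct labels do not make training data harmless. An attacker who knows the test point can add correctly labeled examples that steer the learner toward a mistake there (Shafahi et al., 2018). Blum et al. (2021) formalized this attack, and their work forms Chapter 10 of Shao (2024). Intersection-closed VC classes remain learnable in their model, while halfplanes do not.

Consider the class of horizontal and vertical lines, and a training set with one positive point. An improper learner can safely label only that point positive. A proper learner must commit to a line, and the attacker can exploit either choice. Blum et al. showed that an infinite hollow star number rules out deterministic proper learning, and left the exact condition open. Their lower bound for halfspaces leaves a second question, since it concerns sample sizes that must work for all distributions at once.

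> **Is there a combinatorial characterization of proper robust learnability?**
>
> **Can halfspaces be robustly learned if the sample size may depend on the distribution?**

We show that, in the formulations of Section 2, ZFC answers neither question. Both answers are yes under the continuum hypothesis (CH). Both are no after $\aleph_{\omega+1}$ random reals are added.

**Related work.** Hanneke et al. (2022) study targeted poisoning with a budget. Larsen et al. (2026) study clean-label insertions that do not depend on the test point. Edelman and Goel (2026) study online insertions with abstention.

Ben-David et al. (2019) proved that learnability can be independent of ZFC. Their task is to find a finite set of reals with large probability, and their class has infinite VC dimension. They connected it to a theorem of Kuratowski (1951), which we also use. Set theory has since appeared in bandit learning (Hanneke and Yang, 2023), proper multiclass learning (Asilis et al., 2025), and consistency in nonseparable metric spaces (Hanneke et al., 2021).

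The closest work is by Ben-David, Mansouri and Mehrotra (2026). They give a class of VC dimension two whose deterministic proper learnability from positive examples is independent of ZFC. A randomized learner learns their class in ZFC, whereas our lower bounds survive randomization. We know of no earlier independence result for a standard class such as halfspaces.

Several of our techniques have older sources. Theorem 1 is a compactness result in the spirit of Asilis et al. (2024). The CH learner adapts Sierpiński's (1920) counterexample to Fubini's theorem for nonmeasurable functions. The lower bound for halfspaces combines the circles of Blum et al. with the idea behind Friedman's (1980) consistent Fubini theorem.

**Notation.** We identify a classifier with its positive region and write $\mathcal H|_Y$ for the restriction of $\mathcal H$ to $Y$. We write $\mathfrak c=2^{\aleph_0}$, so CH says $\mathfrak c=\aleph_1$. A *flat* is a nonempty affine subspace. Independence statements assume that ZFC is consistent.

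## 2 Problem setup and summary of results

Let $\mathcal H\subseteq\{0,1\}^{\mathcal X}$. A learner $\mathcal A$ maps each finite labeled multiset $T$ to a possibly random classifier $\mathcal A(T)$. No regularity in $T$ is required. The learner is *proper* if its output always lies in $\mathcal H$. A multiset is *clean* for $h$ if its labels agree with $h$.

**Definition 1 (attackable rate).** For a target $h$ and a clean multiset $S$, let
$$\mathrm{atk}(h,S,\mathcal A,x)=\sup_{T\supseteq S,\ T\text{ clean for }h}\Pr[\mathcal A(T)(x)\ne h(x)].$$
For a distribution $\mathcal D$ on $\mathcal X$, with samples labeled by $h$, let
$$\mathrm{atk}_m(h,\mathcal D,\mathcal A)=\mathbb E_{S\sim\mathcal D^m}\,\mathbb E_{x\sim\mathcal D}\ \mathrm{atk}(h,S,\mathcal A,x).$$
Expectations of nonmeasurable functions are outer expectations.

The attacker of Blum et al. is an arbitrary function of the test point, so this is the expectation of their attackable rate. As in their definition of sample complexity, the learner may depend on $m$.

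**Definition 2 (proper robust learnability).** Let
$$R_m(\mathcal H)=\inf_{\mathcal A\text{ proper}}\ \sup_{h\in\mathcal H,\ \mathcal D}\mathrm{atk}_m(h,\mathcal D,\mathcal A),\qquad R_m^{\mathrm{fin}}(\mathcal H)=\sup_{Y\text{ finite}}R_m(\mathcal H|_Y),$$
where $\mathcal D$ ranges over countably supported distributions. The class is *properly robust learnable* if $R_m(\mathcal H)\to0$.

By Markov's inequality and monotonicity in $m$, this is equivalent to finite $(\epsilon,\delta)$-sample complexity for all $\epsilon,\delta>0$. Discrete distributions remove all measurability questions, as in Ben-David et al. (2019). Proposition 1 treats Borel distributions.

**Definition 3 (robust consistency).** A class on $\mathbb R^n$ is *robustly consistent* if there are learners $\mathcal A_1,\mathcal A_2,\dots$, possibly improper and randomized, such that $\mathrm{atk}_m(h,\mathcal D,\mathcal A_m)\to0$ for every $h\in\mathcal H$ and every Borel distribution $\mathcal D$.

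**Main results.**

- In Section 3, we show that $R_m\le R_m^{\mathrm{fin}}+\frac{k+1}{m+1}$ for every class on at most $\aleph_k$ points. A planar class shows that the additive term is necessary up to a constant. Hence a characterization through finite restrictions exists over $\mathbb R^n$, $n\ge2$, exactly when $\mathfrak c<\aleph_\omega$.
- In Section 4, we show that robust consistency of halfspaces is provable for $n\le2$ and independent of ZFC for $n\ge3$.
- In Section 5, we prove in ZFC that every well-behaved VC class has a learner whose attackable rate vanishes for all distributions with a density relative to a known measure.

## 3 Proper learning

### 3.1 Finite restrictions suffice on small instance spaces

We use both directions of Kuratowski's theorem. Part (a) is the monotone compression scheme of Ben-David et al. (2019).

**Lemma 1.**

(a) If $|\mathcal X|\le\aleph_k$, there is an inclusion-preserving map $\Phi$ from finite subsets of $\mathcal X$ to finite subsets of $\mathcal X$ with the following property. Every finite $Y$ has a subset $Y'$ with $|Y'|\le k+1$ and $Y\subseteq\Phi(Y')$.

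(b) Let $k\ge1$ and $|W|\ge\aleph_k$, and let $f$ assign a countable set to each $(k-1)$-subset of $W$. Then some $k$-subset $E$ satisfies $x\notin f(E\setminus\{x\})$ for all $x\in E$.

**Theorem 1.** If $|\mathcal X|\le\aleph_k$ with $k$ finite, then every class $\mathcal H$ on $\mathcal X$ satisfies
$$R_m^{\mathrm{fin}}(\mathcal H)\le R_m(\mathcal H)\le R_m^{\mathrm{fin}}(\mathcal H)+\frac{k+1}{m+1}.$$

**Proof sketch.** A limit of learners for the finite restrictions is robust, but its output may lie outside $\mathcal H$. We replace the output by a member of $\mathcal H$ that agrees with it on $\Phi(T)$. This finite set usually contains the test point, and the attacker can only enlarge it. Appendix A proves the lemma and the theorem.

### 3.2 A class whose optimal rate is determined by the continuum

Identify $\mathbb R$ with the axis $L=\mathbb R\times\{0\}$ of the plane. The class $\mathcal H_\star$ consists of:

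- the empty set and the *segments* $[a,b]\times\{0\}$, for $a\le b$;
- the *rows* $\mathbb R\times\{y\}$, for $y\ne0$;
- the *columns* $\{a\}\times\mathbb R$;
- the *flags* $\{(a,y)\}\cup\big((a,b]\times\{0\}\big)$, for $y\ne0$ and $a<b$.

Let $\mathcal H_\star^+$ be this class together with all singletons. On any finite set, a singleton off the axis agrees with a short enough flag. The two classes therefore have the same finite restrictions.

**Theorem 2.** The class $\mathcal H_\star$ has VC dimension two, and $R_m^{\mathrm{fin}}(\mathcal H_\star)\le R_m(\mathcal H_\star^+)\le\frac2{m+1}$. If $\mathfrak c=\aleph_k$ with $k$ finite, then
$$\frac1{13}\min\Big\{1,\frac km\Big\}\le R_m(\mathcal H_\star)\le\frac{k+3}{m+1}.$$
If $\mathfrak c\ge\aleph_\omega$, then $R_m(\mathcal H_\star)\ge1/13$ for every $m$.

**Proof sketch.** Suppose the only positive example is $(a,y)$. The learner cannot usually output its row, because a column may be the target. For the symmetric reason it cannot usually output its column. So it outputs a flag, and any random flag covers the points just to the right of $a$ with probability close to one.

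If the attackable rate is much smaller than $k/m$, Lemma 1(b) gives one finite sample that protects uncountably many points of the axis. The attacker chooses $a$ where these points accumulate from the right. The full proof is in Appendix B.

**Corollary 1.** For $n\ge2$, the following are equivalent, and each is independent of ZFC.

1. $\mathfrak c<\aleph_\omega$.
2. $\mathcal H_\star$ is properly robust learnable.
3. Among classes on $\mathbb R^n$, proper robust learnability depends only on the finite restrictions $(\mathcal H|_Y)_{Y\text{ finite}}$.

**Proof.** Theorem 2 shows that 1 and 2 are equivalent. Under 1, Theorem 1 shows that a class is learnable exactly when $R_m^{\mathrm{fin}}\to0$, which gives 3. Under 3, $\mathcal H_\star$ is learnable because $\mathcal H_\star^+$ is; for $n>2$, extend both by zero. Statement 1 follows from CH and fails after adding $\aleph_{\omega+1}$ random reals (Jech, 2003). ∎

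The VC dimension, Littlestone dimension, star number and hollow star number all depend only on finite restrictions. No parameter of this kind can be proved in ZFC to characterize proper robust learnability. With all Borel distributions allowed, such a characterization is impossible outright.

**Proposition 1.** Let $\mathcal D$ range over all Borel distributions in Definition 2. Then ZFC proves $R_m(\mathcal H_\star)\ge1/13$ and $R_m(\mathcal H_\star^+)\le\frac2{m+1}$ for every $m$.

## 4 Linear hypothesis class

Let $\mathcal L_n$ be the class of open and closed halfspaces in $\mathbb R^n$. Thus the target may give its boundary either label, as in the three-dimensional proof sketch of Blum et al.

**Theorem 3.**

(a) For $n\le2$, the class $\mathcal L_n$ is robustly consistent.

(b) Under CH, for every $n$, the class of all finite Boolean combinations of halfspaces in $\mathbb R^n$ is robustly consistent. The learners are deterministic and always output Borel classifiers.

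(c) After adding at least $\aleph_2$ random reals to a model of ZFC, $\mathcal L_n$ is not robustly consistent for any $n\ge3$.

In particular, for each $n\ge3$, robust consistency of $\mathcal L_n$ is independent of ZFC.

### 4.1 A learner under CH

Assume CH, and fix a well-ordering $\prec$ of the flats in which every flat has countably many predecessors. Define the Borel set
$$F^\circ=F\setminus\bigcup\{F':F'\prec F,\ F\not\subseteq F'\}.$$
For each $x$, the flats $F$ with $x\in F^\circ$ form a chain under inclusion. Indeed, if $F'\prec F$ are two of them, then $x\in F'$ forces $F\subseteq F'$.

Partition $\mathbb R^n$ into grid cubes of side $m^{-1/(2n)}$, and let $Q_m(x)$ be the cube containing $x$.

**Algorithm 1** (input $T$, test point $x$).

1. Call a flat $F$ a *candidate* if it is the affine hull of some instances of $T$, if $x\in F^\circ$, and if $T$ has an instance in $F\cap Q_m(x)$.
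2. If there is no candidate, predict $0$.
3. Otherwise take the smallest candidate $F$. Predict $1$ exactly when $T$ has a positive example in $F\cap Q_m(x)$.

**Proof sketch of (b).** Every distribution splits into countably many parts, each lying on a flat and vanishing on its proper subflats. For a typical test point, that flat becomes a candidate, and the target is locally constant on it. The attacker can only move the learner to a smaller flat, where nearby labels are still correct. See Appendix C.

### 4.2 No learner in the random real model

**Proof sketch of (c).** Take one distribution on a positive circle of the sphere and another on a negative circle. If the circles cross at a small enough angle, each sample is a clean attack on the other target. Averaging over circles gives a contradiction, provided the protected parts of each circle depend measurably on the circle. We show that in the random real model any family of protected parts yields a measurable one. This step needs pairs of circles forming a set of positive measure, so we replace the tangent circles of Blum et al. by crossing ones. See Appendix D.

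**Remark 1.** Both boundary labels are needed. For closed halfspaces alone, predict $1$ exactly when $Q_m(x)$ contains a positive example. Every negative point has a negative neighborhood, and the cube estimate in Appendix C handles the positive points. So this subclass is robustly consistent in ZFC.

## 5 Distributions with a density

The hard instance above uses uncountably many mutually singular distributions. The next theorem shows that a family dominated by one measure is never hard for a VC class.

We use the following result of Blumer et al. (1989), which holds for VC classes of Borel sets that are *well-behaved* in their measure-theoretic sense. For every $c>0$, the probability that some hypothesis with error at least $c$ is consistent with the sample tends to zero.

**Theorem 4.** Let $\mathcal H$ be a well-behaved class of finite VC dimension on $\mathbb R^n$, and let $\mu$ be a Borel probability measure. There is a deterministic learner $\mathcal A$ with $\mathrm{atk}_m(h,\mathcal D,\mathcal A)\to0$ for every $h\in\mathcal H$ and every $\mathcal D\ll\mu$.

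**Proof sketch.** Use the smallest dyadic cube around $x$ on which all consistent hypotheses have the same majority label under $\mu$. Clean examples can only create more such cubes. The target is always consistent, so all small enough cubes report the right label. See Appendix E.

## 6 Discussion and future directions

The learners in Theorems 1 and 3(b) use well-orderings and are not practical algorithms. The results identify which general theorems about clean-label attacks can be proved. A characterization of proper learning must either assume more about the class or use information beyond its finite restrictions. A proof that halfspaces are not robustly consistent must restrict the learner or use an axiom beyond ZFC.

- Is $R_m^{\mathrm{fin}}\to0$ equivalent to the finiteness of a natural shattering dimension? By Theorem 1, this would settle proper learning on countable instance spaces.
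- Is robust consistency of $\mathcal L_3$ equivalent to a familiar set-theoretic statement?
- What changes if the learner is not told the number $m$ of original examples?

## Appendix A. Proofs of Lemma 1 and Theorem 1

**Proof of Lemma 1.** (a) For $k=0$, take $\mathcal X\subseteq\mathbb N$ and let $\Phi(Y)$ be the set of points bounded above by some element of $Y$.

For $k\ge1$, well-order $\mathcal X$ so that each set of predecessors $\mathcal X_{<x}$ has size at most $\aleph_{k-1}$. Let $\Phi_x$ be the map given by induction for $\mathcal X_{<x}$, and put
$$\Phi(Y)=Y\cup\bigcup_{x\in Y}\Phi_x(Y\cap\mathcal X_{<x}).$$
For nonempty $Y$ with maximum $x$, there is $Y''\subseteq Y\setminus\{x\}$ with $|Y''|\le k$ and $Y\setminus\{x\}\subseteq\Phi_x(Y'')$. Take $Y'=Y''\cup\{x\}$.

(b) Choose disjoint $W_1,\dots,W_k\subseteq W$ with $|W_j|=\aleph_j$. Pick $x_k,\dots,x_1$ in that order, taking $x_j\in W_j$ outside
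$$f(\{y_1,\dots,y_{j-1},x_{j+1},\dots,x_k\})\quad\text{for all }y_1\in W_1,\dots,y_{j-1}\in W_{j-1}.$$
This excludes at most $\aleph_{j-1}$ points, so the choice is possible. Take $E=\{x_1,\dots,x_k\}$. ∎

**Proof of Theorem 1.** Restricting the outputs of a learner to $Y$ gives the first inequality.

For the second, fix $\eta>0$. For each finite $Y$, choose a proper learner $\mathcal A_Y$ for $\mathcal H|_Y$ with worst-case rate at most $R_m^{\mathrm{fin}}+\eta$. Take an ultrafilter on the finite subsets of $\mathcal X$ that contains $\{Y:Y\supseteq Y_0\}$ for every finite $Y_0$. Write $\lim_Y$ for limits along it.

Let $\Phi(T)$ be the map of Lemma 1(a) applied to the instances of $T$. It contains those instances. For $Y\supseteq\Phi(T)$, the law of $\mathcal A_Y(T)|_{\Phi(T)}$ is a distribution on the finite set $\mathcal H|_{\Phi(T)}$. The learner $\mathcal A$ draws a pattern from the limit of these laws and extends it to a member of $\mathcal H$.

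Fix $h$, a clean $S$, and $x\in\Phi(S)$. Every clean $T\supseteq S$ has $x\in\Phi(T)$, so
$$\Pr[\mathcal A(T)(x)\ne h(x)]=\lim_Y\Pr[\mathcal A_Y(T)(x)\ne h(x)]\le\lim_Y\mathrm{atk}(h|_Y,S,\mathcal A_Y,x).$$
For finitely supported $\mathcal D$, expectations are finite sums and commute with the limit. Thus
$$\mathrm{atk}_m(h,\mathcal D,\mathcal A)\le R_m^{\mathrm{fin}}+\eta+\Pr[x\notin\Phi(S)].$$
Among any $m+1$ points, all but at most $k+1$ lie in $\Phi$ of the others. By exchangeability, the last probability is at most $\frac{k+1}{m+1}$.

For fixed $m$, the left side is continuous in $\mathcal D$ under total variation. The bound therefore extends to countable supports. Let $\eta\to0$. ∎

## Appendix B. Proofs of Theorem 2 and Proposition 1

### B.1 Upper bounds

Let $P$ be a finite subset of a member of $\mathcal H_\star^+$. Then $\mathcal H_\star^+$ has a smallest member $\mathrm{cl}(P)$ containing $P$:

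- If $P\subseteq L$, it is the convex hull of $P$, because every member meets $L$ in a convex set.
- If $P$ is a single point off $L$, it is $P$.
- If $P$ has at least two points off $L$, it is their row or column.
- Otherwise $P$ consists of one point $(a,y)$ off $L$ and a nonempty $P_0\subseteq L$. It is the column at $a$ if $P_0=\{a\}$, and the flag with $b=\max P_0$ if not.

In every case, $\mathrm{cl}(P)=\mathrm{cl}(P')$ for some $P'\subseteq P$ with $|P'|\le2$. Hence no three points are shattered. Two points of $L$ are shattered, so the VC dimension is two.

Consider the learner that outputs the closure of its positive examples. On a clean $T\supseteq S$, its output lies between $\mathrm{cl}(S^+)$ and the target, where $S^+$ is the set of positive instances of $S$. So only positive points outside $\mathrm{cl}(S^+)$ are attackable. Among $m+1$ draws, at most two are positive and outside the closure of the other positive draws. Therefore $R_m(\mathcal H_\star^+)\le\frac2{m+1}$. The events involved are semialgebraic, so this also holds for Borel distributions.

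The two classes have the same finite restrictions, so $R_m^{\mathrm{fin}}(\mathcal H_\star)\le R_m(\mathcal H_\star^+)$. Theorem 1 gives $R_m(\mathcal H_\star)\le\frac{k+3}{m+1}$ when $\mathfrak c=\aleph_k$.

### B.2 Lower bound

Suppose $1\le k\le m$ and $\mathfrak c\ge\aleph_k$. Let $\mathcal A$ be a proper learner with $\mathrm{atk}_m\le\epsilon$ for all targets and all finitely supported distributions, where $\epsilon>0$. We prove $\epsilon\ge k/(13m)$, which gives both lower bounds in Theorem 2. Put $\gamma=4m\epsilon/k$.

**The data distributions.** Fix the point $o=(0,-2)$. For a target $h$ and a finite set $E$, let $\alpha_h(E,x)$ be the supremum of $\Pr[\mathcal A(T)(x)\ne h(x)]$ over clean $T$ containing at least $m$ copies of each point of $E\cup\{o\}$. We claim that every $k$-set $E$ not containing $o$ satisfies
$$\frac1k\sum_{x\in E}\alpha_h(E\setminus\{x\},x)\le\gamma. \tag{1}$$

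To see this, put mass $\frac1{2m}$ on each point of $E$ and the rest on $o$. The sample misses a given $x\in E$ with probability at least $1/2$. When it does, it is contained in every $T$ allowed in $\alpha_h(E\setminus\{x\},x)$. Hence $\epsilon\ge\frac1{4m}\sum_{x\in E}\alpha_h(E\setminus\{x\},x)$, which is (1).

**The target functions.** For $i=1,\dots,k$, let $u_i$ be the row at height $i$. For finite $E\subseteq L$, define
$$f(E)=\Big\{x\in L:\frac1k\sum_{i=1}^k\alpha_{u_i}(E,x)\le\gamma\Big\}.$$
Averaging (1) over the rows shows that every $k$-set $E\subseteq L$ has a point $x\in f(E\setminus\{x\})$. By Lemma 1(b),
$$f(E_0)\text{ is uncountable for some finite }E_0\subseteq L. \tag{2}$$

A set of reals has only countably many points isolated from the right. So we can choose distinct $a_1,\dots,a_k\notin E_0\cup\{0\}$ and, for each $j$, points $x_{j,l}\in f(E_0)$ strictly decreasing to $a_j$ as $l\to\infty$. Let $v_j$ be the column at $a_j$.

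**The attacker.** Define
$$p_{ij}=(a_j,i),\qquad s_i=(0,i),\qquad t_j=(a_j,-1).$$
Let $T_{ij}$ contain $m$ positive copies of $p_{ij}$, and $m$ negative copies of each point of
$$E_0\cup\{o\}\cup\{s_{i'}:i'\ne i\}\cup\{t_{j'}:j'\ne j\}.$$
None of these negative points lies on $u_i$ or $v_j$. Thus $T_{ij}$ is clean for both targets.

**Analysis.** Write $q_{ij}(x)=\Pr[\mathcal A(T_{ij})(x)=1]$. The guarantee for the point mass at $p_{ij}$ gives
$$q_{ij}(p_{ij})\ge1-\epsilon.$$
Apply (1) to $v_j$ and $\{s_1,\dots,s_k\}$, and then to $u_i$ and $\{t_1,\dots,t_k\}$. Together with the definition of $f(E_0)$, this gives
$$\frac1k\sum_iq_{ij}(s_i)\le\gamma,\qquad\frac1k\sum_jq_{ij}(t_j)\le\gamma,\qquad\frac1k\sum_iq_{ij}(x_{j,l})\le\gamma. \tag{3}$$

A hypothesis $g\in\mathcal H_\star$ containing $p_{ij}$ is $u_i$, or $v_j$, or a flag whose segment starts at $a_j$. So every $g\in\mathcal H_\star$ satisfies
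$$g(p_{ij})\le g(s_i)+g(t_j)+\liminf_{l}g(x_{j,l}).$$
By Fatou's lemma,
$$1-\epsilon\le q_{ij}(s_i)+q_{ij}(t_j)+\liminf_lq_{ij}(x_{j,l}).$$
Average over $i$ and $j$. An average of lower limits is at most the lower limit of the averages, so (3) yields $1-\epsilon\le3\gamma=12m\epsilon/k$. Since $k\le m$, we get $\epsilon\ge k/(13m)$. ∎

### B.3 Proof of Proposition 1

Section B.1 proves the upper bound. For the lower bound, take $k=m$, so that $\gamma=4\epsilon$. The size of the continuum was used only to obtain (2), and we now derive (2) directly.

Let $\mathcal D$ be uniform on $[0,1]\times\{0\}$. All the rows $u_i$ label this segment negative. By subadditivity of outer expectation, some sample $S$ from the segment satisfies
$$\mathbb E_{x\sim\mathcal D}\ \frac1k\sum_i\mathrm{atk}(u_i,S,\mathcal A,x)<\gamma.$$
The integrand is therefore at most $\gamma$ at uncountably many points. Let $E_0$ be the set of instances of $S$. Then $\alpha_{u_i}(E_0,x)\le\mathrm{atk}(u_i,S,\mathcal A,x)$, which proves (2). ∎

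## Appendix C. Proof of Theorem 3(a) and (b)

**Part (a).** If $x$ lies in the convex hull of the examples of one label, predict that label. Otherwise use a nearest neighbor. The first rule never errs on clean data, because both label regions are convex.

Almost every $x$ off the boundary is the center of a ball of positive mass on which the target is constant. Once the sample hits that ball, no attack on $x$ succeeds.

The boundary is a point or a line, and the target is constant on it. If it is a point of positive mass, it is eventually sampled. If it is a line, then for almost every $x$ on it, both closed half-lines from $x$ have positive mass. So $x$ eventually lies in the convex hull of sampled boundary points. Dominated convergence finishes the proof. ∎

**Part (b).** A fixed $T$ spans finitely many flats, and each $F^\circ$ is Borel. So Algorithm 1 outputs a Borel classifier.

*Decomposing the distribution.* Set $\mathcal D_0=\mathcal D$. Let $\mathcal G_j$ be the set of $j$-dimensional flats of positive $\mathcal D_j$-mass. Let $\mathcal D_{j+1}$ be the restriction of $\mathcal D_j$ to the complement of their union.

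By induction, $\mathcal D_j$ vanishes on flats of dimension less than $j$. Distinct members of $\mathcal G_j$ therefore overlap in null sets, and $\mathcal G_j$ is countable. For $F\in\mathcal G_j$, let $\nu_F$ be the restriction of $\mathcal D_j$ to $F$. Since $\mathcal D_{n+1}=0$, we have the countable sum $\mathcal D=\sum_F\nu_F$, and each $\nu_F$ vanishes on the proper subflats of $F$.

*When the attack fails.* Fix one such $F$ and a target $h$. Suppose that:

1. $x\in F^\circ$;
2. $h$ is constant on $F\cap Q_m(x)$;
3. $F$ is the affine hull of some instances of $S$;
4. $S$ has an instance in $F\cap Q_m(x)$.

Then $F$ is a candidate for every $T\supseteq S$. The smallest candidate $F'$ is contained in $F$. If $T$ is clean, its examples in $F'\cap Q_m(x)$ all have label $h(x)$, and there is at least one. So the prediction is correct.

*The four conditions hold in the limit.* We bound their failure under $\mathcal D^m\times\nu_F$.

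1. The set $F\setminus F^\circ$ is a countable union of proper subflats, so it is null.
2. Each of the finitely many hyperplanes defining $h$ either contains $F$ or meets it in a $\nu_F$-null set. So $h|_F$ is locally constant at almost every point, and the cubes shrink.
3. Any $\dim F+1$ independent draws from the normalized measure $\nu_F$ almost surely span $F$. The sample contains that many draws from this part with probability tending to one.
4. A fixed bounded set meets $O(\sqrt m)$ cubes. A cube of $\nu_F$-mass $p$ contributes at most $p(1-p)^m\le1/m$ to the failure probability. Now let the bounded set grow.

The failure events are Borel, and their measures tend to zero for each $F$. Summing over $F$ by dominated convergence gives $\mathrm{atk}_m\to0$. ∎

## Appendix D. Proof of Theorem 3(c)

It suffices to treat $n=3$, since all examples and attacks can be placed in a three-dimensional subspace.

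**The target functions and the data distributions.** Let $\Gamma$ be the unit sphere. For $w\in\Gamma$, let
$$K_w=\{x\in\Gamma:\langle w,x\rangle\ge\tfrac12\}.$$
Let $C_w$ be the boundary circle of this cap, and let $\mathcal D_w$ be uniform on $C_w$. The targets are $h_w^+(x)=\mathbf 1[\langle w,x\rangle\ge\frac12]$ and $h_w^-=1-h_w^+$. They label $C_w$ positive and negative, respectively.

Let $Z$ be the Polish space of sequences $z=(S_m,E_m)_{m\ge1}$, where $S_m\in\Gamma^m$ and $E_m\subseteq\Gamma$ is compact. Define $\mathcal R\subseteq(\Gamma\times Z)^2$ to be the set of $(w,z,w',z')$ such that:

- **(i)** $S_m\in C_w^m$ and $S'_m\in C_{w'}^m$ for all $m$, and both $\mathcal D_w(E_m)$ and $\mathcal D_{w'}(E'_m)$ tend to $1$.
- **(ii)** For no $m$ do we have all of $E_m\cap E'_m\ne\emptyset$, $S_m\cap K_{w'}=\emptyset$ and $S'_m\cap K_w=\emptyset$.

The map $(w,E)\mapsto\mathcal D_w(E)$ is upper semicontinuous, so $\mathcal R$ is Borel. Its definition is absolute under forcing.

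**Lemma 2.** If $\mathcal L_3$ is robustly consistent, there are maps $\phi^+,\phi^-:\Gamma\to Z$ with $(w,\phi^+(w),w',\phi^-(w'))\in\mathcal R$ for all $w,w'$.

**Proof.** Fix $w$ and a sign. Consistency lets us choose samples $S_m\in C_w^m$ with
$$\mathbb E_{x\sim\mathcal D_w}\,\mathrm{atk}(h_w^\pm,S_m,\mathcal A_m,x)\to0.$$
Apply Markov's inequality to a measurable majorant, and then inner regularity. This gives compact sets $E_m\subseteq C_w$ with $\mathcal D_w(E_m)\to1$ on which the integrand is below $1/2$. These choices define $\phi^\pm(w)$ and ensure (i).

Suppose (ii) fails at $m$, and take $x\in E_m\cap E'_m$. Let $T$ consist of $S_m$ labeled $1$ and $S'_m$ labeled $0$. The two disjointness conditions make $T$ clean for both $h_w^+$ and $h_{w'}^-$. These targets disagree at $x$. Hence $\Pr[\mathcal A_m(T)(x)=1]$ is both above and below $1/2$, a contradiction. ∎

**Lemma 3.** There are no Borel maps $\phi^+,\phi^-:\Gamma\to Z$ with $(w,\phi^+(w),w',\phi^-(w'))\in\mathcal R$ for almost every $(w,w')\in\Gamma^2$.

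**Proof.** Suppose there are. By (i) and dominated convergence, we can fix $m$ such that the averages of $\mathcal D_w(E_m)$ and $\mathcal D_{w'}(E'_m)$ over the sphere both exceed $0.9$.

The caps have angular radius $\pi/3$. For small $\eta>0$, consider pairs $(w,w')$ whose angle lies in $(2\pi/3-\eta,\,2\pi/3)$. Their circles meet in two points, and the arcs $C_w\cap K_{w'}$ and $C_{w'}\cap K_w$ shrink to a point as $\eta\to0$. Choose $\eta$ so that these arcs have normalized length at most $1/(10m)$.

Condition two independent uniform points of $\Gamma$ on being such a pair. This event has positive probability. The conditional law is rotation invariant, so both marginals remain uniform. Let $x$ be the point of $C_w\cap C_{w'}$ with $\det(w,w',x)>0$.

Given $w$, the law of $w'$ is invariant under rotations about $w$. So $x$ is uniform on $C_w$, and each fixed point of $C_w$ lies in $K_{w'}$ with probability at most $1/(10m)$. Therefore
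$$\Pr[x\notin E_m]\le0.1,\qquad\Pr[S_m\cap K_{w'}\ne\emptyset]\le0.1.$$
The same bounds hold with the two circles exchanged. Thus (ii) fails with conditional probability at least $0.6$, a contradiction. ∎

**Passing to the random real model.** Let $\kappa\ge\aleph_2$, and give $\Omega=\Gamma^\kappa$ the product of the uniform measures. Forcing with its measure algebra adds $\kappa$ random reals. Write $\dot w_\xi$ for the generic point at coordinate $\xi$. We use three standard facts (Fremlin, 2008, §551).

- Every condition is represented by a set depending on countably many coordinates.
- Every name for a point of a Polish space is represented by a Borel function of countably many coordinates.
- The Boolean value of the statement that this point lies in a ground-model Borel set is the preimage of the set under that function.

Suppose a condition $p$ forces that $\mathcal L_3$ is robustly consistent. Apply Lemma 2 in the extension, and take names $\dot\phi^\pm$ for the resulting maps. Represent $\dot\phi^\pm(\dot w_\xi)$ by functions $g_\xi^\pm:\Omega\to Z$ depending on a countable set $J_\xi$ of coordinates. Let $p$ depend on the countable set $J$.

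By Lemma 1(b) with $k=2$, there are distinct $\xi,\zeta\notin J$ with $\zeta\notin J_\xi$ and $\xi\notin J_\zeta$. For almost every $\omega\in p$,
$$\big(\omega_\xi,\ g_\xi^+(\omega),\ \omega_\zeta,\ g_\zeta^-(\omega)\big)\in\mathcal R.$$
The set $p$ has positive measure and does not depend on coordinates $\xi$ and $\zeta$. By Fubini's theorem, we can fix all other coordinates so that this membership holds for almost every $(\omega_\xi,\omega_\zeta)$.

Now $g_\xi^+$ is a Borel function of $\omega_\xi$ alone, and $g_\zeta^-$ is a Borel function of $\omega_\zeta$ alone. This contradicts Lemma 3 in the ground model. ∎

## Appendix E. Proof of Theorem 4

Let $B_j(x)$ be the dyadic cube of side $2^{-j}$ containing $x$. Given $T$, say that scale $j$ *decides* label $b$ if every hypothesis consistent with $T$ equals $b$ on more than half of the $\mu$-mass of $B_j(x)$. The learner predicts the label decided at the finest deciding scale. If infinitely many scales decide, it takes the upper limit of their labels. If none does, it predicts $0$.

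Fix $h$ and $\mathcal D\ll\mu$, and let $G=\{d\mathcal D/d\mu>0\}$. By martingale convergence, for $\mathcal D$-almost every $x$ there is a least $j_0$ such that
$$\mu\big(G\cap\{h=h(x)\}\mid B_j(x)\big)\ge\tfrac34\qquad\text{for all }j\ge j_0.$$
The target is consistent with every clean $T$. So every deciding scale $j\ge j_0$ decides $h(x)$.

Suppose a hypothesis does not have strict majority label $h(x)$ on $B_{j_0}(x)$. Then it differs from $h$ on a subset of $G$ of $\mu$-mass at least $\mu(B_{j_0}(x))/4$. Since $\mu|_G\ll\mathcal D$, its error under $\mathcal D$ is at least some $c(x)>0$ that depends only on this cube. If $S$ rules out all hypotheses with error at least $c(x)$, then scale $j_0$ decides for every clean $T\supseteq S$, and $x$ is not attackable.

By the result of Blumer et al. quoted in Section 5, for every $c>0$,
$$\limsup_m\ \mathrm{atk}_m(h,\mathcal D,\mathcal A)\le\mathcal D\{x:c(x)<c\}.$$
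The right side tends to zero as $c\to0$. ∎

## References

- J. Asilis, S. Devic, S. Dughmi, V. Sharan and S.-H. Teng (2024). Transductive learning is compact. *NeurIPS*.
- J. Asilis, S. Devic, S. Dughmi, V. Sharan and S.-H. Teng (2025). Proper learnability and the role of unlabeled data. *ALT*.
- S. Ben-David, P. Hrubeš, S. Moran, A. Shpilka and A. Yehudayoff (2019). Learnability can be undecidable. *Nature Machine Intelligence* 1.
- S. Ben-David, F. Mansouri and A. Mehrotra (2026). Deterministic proper positive-only learning is independent of ZFC. arXiv:2611.29737.
- A. Blum, S. Hanneke, J. Qian and H. Shao (2021). Robust learning under clean-label attack. *COLT*.
- A. Blumer, A. Ehrenfeucht, D. Haussler and M. Warmuth (1989). Learnability and the Vapnik–Chervonenkis dimension. *Journal of the ACM* 36.
- E. Edelman and S. Goel (2026). Reliable abstention under adversarial injections: tight lower bounds and new upper bounds. arXiv:2602.20111.
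- D. H. Fremlin (2008). *Measure Theory, Volume 5: Set-Theoretic Measure Theory*.
- H. Friedman (1980). A consistent Fubini–Tonelli theorem for nonmeasurable functions. *Illinois Journal of Mathematics* 24.
- S. Hanneke, A. Karbasi, M. Mahmoody, I. Mehalel and S. Moran (2022). On optimal learning under targeted data poisoning. *NeurIPS*.
- S. Hanneke, A. Kontorovich, S. Sabato and R. Weiss (2021). Universal Bayes consistency in metric spaces. *Annals of Statistics* 49.
- S. Hanneke and L. Yang (2023). Bandit learnability can be undecidable. *COLT*.
- T. Jech (2003). *Set Theory*, third edition. Springer.
- K. Kuratowski (1951). Sur une caractérisation des alephs. *Fundamenta Mathematicae* 38.
- K. G. Larsen, C. Pabbaraju and A. Shetty (2026). Learning with monotone adversarial corruptions. arXiv:2601.02193.
- A. Shafahi, W. R. Huang, M. Najibi, O. Suciu, C. Studer, T. Dumitras and T. Goldstein (2018). Poison frogs! Targeted clean-label poisoning attacks on neural networks. *NeurIPS*.
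- H. Shao (2024). *Trustworthy Machine Learning under Social and Adversarial Data Sources*. PhD thesis, TTIC. arXiv:2408.01596.
- W. Sierpiński (1920). Sur les rapports entre l'existence des intégrales $\int_0^1f(x,y)\,dx$, $\int_0^1f(x,y)\,dy$ et $\int_0^1dx\int_0^1f(x,y)\,dy$. *Fundamenta Mathematicae* 1.
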